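# Local Forking Makes Replication Nearly Free in Capacity for Large Systems with Multi-Scale Job Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A job is forked to $r$ of $n$ first-come first-serve queues, and its other copies are canceled when one finishes. For log-concave service time $X$, Joshi, Soljanin and Wornell showed that the expected computing cost lies between $\mathbb E[X]$ and $r\mathbb E[X_{1:r}]$, and that fixed server groups attain the upper end. We ask how much can be gained by *static symmetric* policies, which choose the servers i.i.d. across jobs and use all servers equally often. If the copies have independent service times, no such policy multiplies the capacity of fixed groups by more than $8\ln^2(2r)$. If the copies share a random job size, the gain can approach the full factor $r$. Our example chooses the $r$ servers from a random square window on a two-dimensional torus. Its capacity is arbitrarily close to that of no replication, even for identical copies, provided that the window is suitably chosen, the torus is large, and the mean service time is spread over enough scales. Truncated Pareto and lognormal sizes qualify at extreme parameter values. The system sizes given by the proof are far beyond practice, and we show that with identical copies $n$ must be at least exponential in $r$.

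## I. Introduction

### A. Motivation

Sending a job to several servers and keeping the first answer hides slow machines and long queues. The price is server time, since several servers may work on the same job at once. Joshi, Soljanin and Wornell [1] studied this price in the $(n,r,1)$ partial fork-join system, where each job places a copy, called a task, at $r$ out of $n$ servers. Suppose that the task times are i.i.d. with a log-concave tail, and let $X_{1:r}$ be their minimum. By [1, Theorem 3], proved in [2], for any relative start times of the tasks the computing cost $C$ of a job satisfies

$$\mathbb E[X]\le \mathbb E[C]\le r\,\mathbb E[X_{1:r}]. \tag{1}$$

The upper end is attained by the group-based policy, under which the tasks of a job start together. The authors conclude that staggering the starts increases capacity, but do not determine by how much.

The question matters most when the running time is dominated by the size of the job, as in the download model mentioned in [1]. The two ends of (1) then differ by a factor close to $r$. In a storage system, moreover, the $r$ servers are determined by the requested file, and placement is usually balanced. We therefore study policies that ignore the queues and use all servers equally often. Can such a policy reach the lower end of (1)?

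**Table I.** Capacity with identical tasks, as a fraction of the capacity $n/\mathbb E[X]$ without replication. The index $\omega(X)$ is small when the mean of $X$ is spread over many scales (Definition 3).

| Policy | Conditions | Fraction of capacity |
|---|---|---|
| Group-based random [1] | $r$ divides $n$ | $1/r$ |
| Uniform random | any $X$ | $\le (2+2\ln 2r)/r$ |
| Any static symmetric | any $X$ | $\le \frac1r\min\{2\ln(2r)/\omega(X),\ 1+\ln n\}$ |
| Local random | suitable window, large torus, small $\omega(X)$ | arbitrarily close to $1$ |

### B. Previous Work

***Uniform Random Forking:*** With independent exponential tasks, forking to $r$ uniformly random servers loses no capacity [3]. Gardner et al. [4] introduced a model with a job size common to all tasks, in which replication can destabilize the system. For identical exponential tasks, Anton et al. [5] characterized the capacity through a saturated system. They also showed that random order of service preserves full capacity, whereas first-come first-serve (FCFS) service reduces it. Mendelson [6] gave a lower bound on capacity for general joint distributions, which equals $n/(r\mathbb E[X])$ for identical tasks. Stolyar [7] proved general stability and mean-field results.

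***Other Static Policies:*** Raaijmakers and Borst [8] proved that, with identical tasks and static assignment, replication strictly reduces capacity for every size distribution. The survey [9, Open Problem 2] lists the FCFS stability condition for identical tasks as unknown for general topologies or general service times. We know of no earlier static symmetric FCFS example that approaches full capacity with identical tasks and $r\ge2$.

***Peeling and Rare Regions:*** Our example borrows two ideas. The first is spatial coupling [10], in which a lightly loaded boundary starts a peeling wave that travels through the system. Walzer [11] used it in hashing, with hyperedges drawn from random windows on a line, and observed that the effect disappears when the line is closed into a circle. The second is that rare defect-free regions can control a large random system, as in Griffiths' work on magnets [12] and van Enter's on bootstrap percolation [13].

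### C. Our Contributions

Our main result, Theorem 1, concerns a translation-invariant policy on a torus. For every $r$, and any exchangeable dependence among the tasks, its capacity is at least $n/((1+4\epsilon)\mathbb E[X])$ once the window is chosen appropriately, the torus is large and $\omega(X)$ is small. Thus, when job sizes are random, the lower bound in (1) cannot be improved by any constant factor, even for static symmetric policies. The strict loss found in [8] can be an arbitrarily small fraction of capacity. A torus has no boundary from which to peel, so the proof finds substitutes in regions that large jobs happen to miss, one scale of job sizes at a time.

Theorem 2 gives short converse bounds. The gain over the group-based policy is at most polylogarithmic in $r$ if the tasks are independent, if the servers are chosen uniformly, if $\omega(X_{1:r})$ is bounded below, or if $n$ is polynomial in $r$. Table I summarizes the case of identical tasks.

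## II. Problem Formulation

### A. Forking Policies

There are $n$ servers, each with an FCFS queue. A job places one task at each server of a set $S$, where $|S|=r\ge 2$. When one task finishes, the others are removed at once.

**Definition 1 (Static symmetric policy).** The sets $S$ are i.i.d. across jobs, independent of arrival and service times, and $\Pr(i\in S)=r/n$ for every server $i$.

The two examples in [1] are the *uniform random* policy, where $S$ is a uniform $r$-subset, and the *group-based* policy, where $S$ is a uniformly chosen block of a fixed partition. We add a third.

**Definition 2 (Local random policy).** Identify the $n=N^2$ servers with the torus $\mathbb Z_N^2$, and fix a window size $k$. Each job picks a uniformly random *anchor* $a\in\mathbb Z_N^2$. It is forked to a uniformly random $r$-subset of $a+\{0,\dots,k-1\}^2$.

### B. Arrival and Service Distributions

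Arrivals are Poisson with rate $\lambda$. The task times $(X_1,\dots,X_r)$ of a job are positive and exchangeable, and these vectors are i.i.d. across jobs. We write $X$ for one task time and assume $\mathbb E[X^2]<\infty$. We call $B=\max_iX_i$ the *size* of the job.

Independent tasks and identical tasks are special cases. Another is the *download model*

$$X_i=\Delta+Y_i, \tag{2}$$

where the $Y_i$ are i.i.d. with a log-concave tail, or zero, and $\Delta\ge0$ is independent of them. In [1] the shift $\Delta$ is a constant proportional to the content size. Here it may vary from job to job. Conditioning on $\Delta$ shows that (1) still holds.

**Definition 3 (Scale index).** For a positive random variable $X$, let

$$\omega(X)=\sup_{b>0}\frac{b\Pr(X\ge b)}{\mathbb E[X]}.$$

The values in any interval $[b,2b]$ contribute at most a fraction $2\omega(X)$ of the mean. A small index therefore means that many scales contribute.

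For example, the truncated Pareto law with $\Pr(X\ge x)=1/x$ on $[1,M]$ and $X\le M$ has $\omega=1/(1+\ln M)$. In general $\omega(X)$ is at most the supremum of the density of $\ln X^*$, where $X^*$ is the size-biased version of $X$. Hence a lognormal law with shape $\sigma$ has $\omega\le1/(\sigma\sqrt{2\pi})$. In contrast, a law with a log-concave tail has $\Pr(X\ge\mathbb E[X])\ge1/e$ [14], so $\omega\ge1/e$.

### C. Cost and Capacity Metrics

The cost $C$ is the total time that servers spend serving a job. The capacity $\lambda_{\max}$ is the supremum of the arrival rates with finite mean latency. In steady state $\lambda\mathbb E[C]\le n$. Without replication the capacity is $n/\mathbb E[X]$. The group-based policy, when $r$ divides $n$, has capacity [1]

$$\lambda_g=\frac{n}{r\,\mathbb E[X_{1:r}]}.$$

We use $\lambda_g$ as a benchmark for all $n$.

## III. Preliminary Concepts

### A. Using the Makespan to Compute Capacity

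Suppose that all jobs are present at time zero. Let $W_i$ be the time at which server $i$ is done with the jobs considered so far. Index the task times of the next job by its servers. This job finishes at time $D$ and updates the state by

$$D=\min_{j\in S}(W_j+X_j),\qquad W_i\leftarrow\max(W_i,D)\quad(i\in S). \tag{3}$$

The *makespan* of a sequence of jobs is the final value of $\max_iW_i$, starting from $W=0$. The system *restricted* to a set $A$ of servers is obtained by discarding all tasks outside $A$.

**Lemma 1.** In the full system and in every restricted system:

1. The makespan of a concatenation is at most the sum of the makespans.
2. Inserting a job anywhere increases the makespan by at most its size.
3. Restricting further to $A$ does not decrease $W_i$ for any $i\in A$.

*Proof.* The map (3) is monotone and commutes with adding a constant to all coordinates. This gives part 1. It raises $W_i$ by at most $X_i$, which gives part 2. Discarding tasks can only increase $D$, which gives part 3. ∎

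Let $Z^{(m)}$ be the makespan of the first $m$ jobs under a static policy. By the subadditive ergodic theorem, $Z^{(m)}/m$ converges to a constant $\gamma$ almost surely and in mean. The following is an instance of the saturation rule [15].

**Claim 1.** $\lambda_{\max}=1/\gamma$.

*Proof.* If $\lambda>1/\gamma$, the backlog grows linearly. If $\lambda<1/\gamma$, choose $m$ with $\mathbb E[Z^{(m)}]<m/\lambda$. Release the jobs in batches of $m$, each after the previous batch has left. By monotonicity this only delays jobs. The batches form a stable $GI/GI/1$ queue, whose mean delay is finite because $\mathbb E[X^2]<\infty$. ∎

A job increases $\sum_iW_i$ by exactly its cost. Hence, if the expected cost is at least $c$ for all relative start times, then $\lambda_{\max}\le n/c$. In particular, $\lambda_{\max}\le n/\mathbb E[X]$ in the download model.

### B. Peeling

In this subsection and in the proof of Theorem 1, we scale time so that $\mathbb E[X]=1$. We also index the jobs by the points of a rate-$n$ Poisson process, called the *clock*. The clock only orders the jobs and is unrelated to their arrival times. Let $W_i(t)$ be the state after all jobs with clock value at most $t$. Each server receives tasks at clock rate $r$.

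**Definition 4 (Peeling).** Fix $u>0$. A server $x$ is *shielded* by a set $P$ if the jobs with $x\in S$ and $S\cap P=\emptyset$ have clock rate at most $u$. A set $A$ *peels from* $A'\subseteq A$ if $A\setminus A'$ can be listed as $x_1,\dots,x_m$ so that each $x_j$ is shielded by $A_{j-1}=A'\cup\{x_1,\dots,x_{j-1}\}$.

The next lemma says that $A$ then advances no faster than $A'$, as long as the speed of $A'$ is at least $u$.

**Lemma 2.** Let $A$ peel from $A'$. Feed the system restricted to $A$ with all jobs, or only with those whose size lies in a given set. Start with $W=0$ on $A'$ and $W\le b$ on $A$. Let $Z'(t)$ be the makespan of the same jobs up to clock $t$ in the system restricted to $A'$. Let $I_j(s,t]$ be the total task time at $x_j$ of those jobs with clock in $(s,t]$ that miss $A_{j-1}$. For $v'\ge u$ and $\ell>0$, put

$$\xi_0=\sup_{0\le t\le\ell}\big(Z'(t)-v't\big),\qquad \xi_j=\sup_{0\le s\le t\le\ell}\big(I_j(s,t]-u(t-s)\big).$$

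Then

$$\max_{i\in A}W_i(\ell)\le\max(v'\ell,\ b+u\ell)+\sum_{j=0}^m\xi_j .$$

*Proof.* Let $g(t)=\max(v't,b+ut)$, so that $g(t)\ge g(s)+u(t-s)$ for $s\le t$. We show by induction on $j$ that $W_i(t)\le g(t)+\xi_0+\dots+\xi_j$ for all $i\in A_j$ and $t\le\ell$. For $j=0$ this follows from Lemma 1.

For $x=x_j$, let $s\le t$ be the clock value of the last job that raised $W_x$ and contained some $y\in A_{j-1}$. Put $s=0$ if there is none. Just after such a job, $W_x=D\le W_y$. In either case $W_x(s)\le g(s)+\xi_0+\dots+\xi_{j-1}$. After $s$, the value $W_x$ grows by at most $I_j(s,t]\le u(t-s)+\xi_j$. ∎

By the definition of shielding, each $I_j$ is a compound Poisson process with mean rate at most $u$.

### C. A Retreat Game

Consider a $q\times q$ board of cells, denoted by $\square_q$. A *region* is a nonempty set of cells that is connected through shared sides. Each cell is *struck* at the points of its own rate-one Poisson process, independently of the others.

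**Definition 5 (Retreat).** A retreat from $U$ is a nonincreasing process $(U_s)_{s\ge0}$ of subsets of $U$, adapted to the strikes. Each $U_s$ must be empty or a region with no cell struck during $[0,s]$. Let $f(U,s)$ be the infimum of $\Pr(|U_s|\le1)$ over all retreats from $U$.

The function $f$ is nonincreasing in $U$ and nondecreasing in $s$. It equals $1$ when $|U|\le1$.

**Lemma 3.** Let $U$ be a region with $|U|\ge2$, and fix $s$. For $z\in U$, let $U^z$ minimize $f(\cdot,s)$ among the regions contained in $U\setminus\{z\}$. If $0\le p\le1/(2|U|)$, then

$$p\sum_{z\in U}\big(f(U^z,s)-f(U,s)\big)\le f(U,s+2p)-f(U,s).$$

*Proof.* The probability that $z$ is the first cell of $U$ to be struck, and is struck by time $2p$, is $(1-e^{-2p|U|})/|U|\ge p$. On this event every retreat has $U_{2p}\subseteq U\setminus\{z\}$. The conditional probability that $|U_{s+2p}|\le1$ is then at least $f(U^z,s)$. If no cell of $U$ is struck by time $2p$, it is at least $f(U,s)$. The result follows because $f(U^z,s)\ge f(U,s)$. ∎

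A large enough board survives for any prescribed time. This is where we use two dimensions.

**Lemma 4.** For every $s$, $f(\square_q,s)\to0$ as $q\to\infty$.

*Proof.* Define $\tau$ by $1-e^{-\tau}=1/16$. The statement is trivial for $s=0$. It suffices to prove, for all $s$ and $q'$, that

$$\limsup_{q\to\infty}f(\square_q,s+\tau)\le f(\square_{q'},s). \tag{4}$$

Until time $\tau$, keep the cluster of unstruck cells that meets all four sides of the board, or the empty set if there is none. There is at most one such cluster, because a left-right path meets every top-bottom path. This rule is therefore a retreat. We show that, with probability tending to one, the cluster exists at time $\tau$ and contains a copy of $\square_{q'}$. Retreating to that copy then proves (4).

At time $\tau$ the cells are struck independently with probability $1/16$. Suppose that a rectangle with $a$ columns and $h$ rows has no unstruck left-right crossing. By planar duality [16], it has a top-bottom path of struck cells, in which diagonal steps are allowed. Counting self-avoiding paths of $h$ cells that start in the top row bounds the probability of this by $a\,8^h16^{-h}=a2^{-h}$.

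Set aside the $q'$ leftmost columns. In the rest of the board, take $h=\lfloor\sqrt q\rfloor$ disjoint horizontal strips of $h$ rows each. With probability tending to one, every strip has an unstruck left-right crossing and the rest of the board has an unstruck top-bottom crossing. All these crossings belong to one cluster.

Condition on the rest of the board and fix one crossing in each strip. Within the rows of that strip, choose a $q'\times q'$ square in the reserved columns that is adjacent to the left end of the crossing. These $h$ squares are disjoint, and each is independently unstruck with probability $(15/16)^{q'^2}$. With probability tending to one, at least one is unstruck. The cluster then contains it and meets all four sides. ∎

## IV. The $(n,r,1)$ System with Local Random Forking

### A. Capacity and Cost

**Theorem 1.** Let $r\ge2$, $0<\epsilon<1$ and $k=\lceil2r^2/\epsilon\rceil$. There are $N_0$ and $\omega_0>0$, depending only on $r$ and $\epsilon$, with the following property. For every $N\ge N_0$ and every task-time distribution of Section II-B with $\omega(X)\le\omega_0$, the local random policy with window $k$ on $n=N^2$ servers has

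$$\lambda_{\max}\ge\frac{n}{(1+4\epsilon)\,\mathbb E[X]}.$$

**Corollary 1.** In the download model (2), fix the law of the $Y_i$. Let $\Delta$ vary so that $\omega(\Delta)\to0$ and $\mathbb E[\Delta]\to\infty$, and fix $N\ge N_0$. Eventually the local random policy is stable at $\lambda=n/((1+5\epsilon)\mathbb E[X])$, and at this rate

$$\mathbb E[X]\le\mathbb E[C]\le(1+5\epsilon)\,\mathbb E[X].$$

Meanwhile, the group-based cost is $(1-o(1))\,r\,\mathbb E[X]$.

*Proof.* If $X\ge b$, then $\Delta\ge b/2$ or $Y_1\ge b/2$. Hence $\omega(X)\le2\omega(\Delta)+2\mathbb E[Y_1]/\mathbb E[\Delta]\to0$, and Theorem 1 applies. The cost bounds follow from (1) and $\lambda\mathbb E[C]\le n$. Finally, $\mathbb E[\Delta]\le\mathbb E[X_{1:r}]\le\mathbb E[X]$. ∎

For example, $\Delta$ may be truncated Pareto with $M\to\infty$, or lognormal with $\sigma\to\infty$.

The idea behind Theorem 1 is as follows. A region can be peeled from any subregion at a speed close to $1$, which is the speed without replication. When a big job lands in a region, we retreat to a subregion that it missed. That subregion keeps its speed, and the rest catches up with it by Lemma 2. If $\omega(X)$ is small, each scale delivers big jobs one at a time. Passing from large scales to small ones then amounts to playing the retreat game, whose total duration is proportional to the mean job size.

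For the rest of this section, put

$$u=1+\epsilon,\qquad v=1+2\epsilon,\qquad R=k^2,\qquad d=6k^2,\qquad V=rd^2.$$

By Lemma 4, fix $q$ such that

$$V f\big(\square_q,\,4rd^2/\epsilon\big)\le\epsilon, \tag{5}$$

and let $N_0=(q+1)d$. Jobs have clock rate one at each anchor. All constants in $O(\cdot)$ below depend only on $r$ and $\epsilon$.

### B. Peeling with a Moving Disc

**Lemma 5.** A server $x$ on the boundary of a disc of radius $R$ is shielded by the servers in the interior of that disc.

*Proof.* Let $o$ be the center and $\nu=(x-o)/R$. Call a server $y$ of a job *low* if no server $y'$ of that job has $\langle y'-y,\nu\rangle\le-1$. Two servers of a job are less than $\sqrt2k$ apart. So if $x$ belongs to a job and is not low, some server $y'$ of that job has

$$|y'-o|^2=R^2+2R\langle y'-x,\nu\rangle+|y'-x|^2<R^2.$$

It therefore suffices to bound the clock rate of jobs in which $x$ is low. By translation invariance, this rate equals the mean number of low servers in a job.

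Fix a server of the job with the smallest projection on $\nu$. Every other low server has a projection at distance less than $1$ from it. One coordinate of $\nu$ has absolute value at least $1/\sqrt2$. Hence an open strip of width $2$ perpendicular to $\nu$ contains at most $3k$ points of a window. A given pair of servers of the job thus has projections this close with probability at most $(3k-1)/(k^2-1)\le4/k$. The mean number of low servers is at most $1+\binom r2\frac4k\le u$. ∎

Place the board $\square_q$ on the torus, each cell being a square of side $d$ that holds $d^2$ anchors. The *skeleton* of a region $U$ consists of the centers of its cells and the segments joining the centers of adjacent cells of $U$. Let $A(U)$ be the set of servers within distance $R$ of the skeleton.

**Lemma 6.** Let $U'\subseteq U$ be regions.

1. A job anchored outside the cells of $U$ has no server in $A(U)$.
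2. The set $A(U)$ peels from $A(U')$, and the whole torus peels from $A(U)$.

*Proof.* Every point at distance less than $d/2$ from the skeleton lies in a cell of $U$. Since $R+\sqrt2k<d/2$, part 1 follows.

For part 2, move a closed disc of radius $R$ continuously. Its center starts on the skeleton of $U'$ and traverses the skeleton of $U$. List the servers of $A(U)\setminus A(U')$ in the order in which the disc first touches them. At that moment a server is on the boundary, and every server in the interior was touched strictly earlier. Lemma 5 shows that it is shielded. For the torus, start on the skeleton of $U$ and let the center visit every server. ∎

### C. Induction over the Scales

Let $L$ be a large integer, to be chosen in terms of $r$ and $\epsilon$. Put $K=L^{2L}$ and $\omega_0=1/K$. If $\omega(X)\le\omega_0$, the job size satisfies

$$\mathbb E[B]\le r,\qquad \Pr(B\ge b)\le\frac{r}{Kb}.$$

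We first create gaps between the scales. The intervals $(L^{2i-1},L^{2i+1}]$, $i\in\mathbb Z$, partition $(0,\infty)$. For some residue class of $i$ modulo $L$, these intervals together contribute at most $r/L$ to $\mathbb E[B]$. Let $(t_j)$ list the points $L^{2i}$ of that class, so that $t_j=Kt_{j-1}$. The remaining sizes form the *bands* $(Lt_{j-1},\,t_j/L]$.

Choose the numbering and a finite $J$ so that bands $1,\dots,J$ contribute all but at most $2r/L$ of $\mathbb E[B]$. Let $\mu_j=\mathbb E[B;\,B\in\text{band }j]$ and $M_j=\mu_1+\dots+\mu_j\le r$, with $M_0=0$. The tail bound gives

$$t_j\Pr(B\in\text{band }j)\le r/L,\qquad \mu_j\le r/L^2. \tag{6}$$

Let $Z_j(U)$ be the makespan, in the system restricted to $A(U)$, of the jobs from bands $1,\dots,j$ with clock in $(0,t_j]$. Put $f_j(U)=f(U,4d^2M_j/\epsilon)$.

**Lemma 7.** For large $L$ there is $\eta=O(L^{-1/2})$ such that, for every region $U$ and $0\le j\le J$,

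$$\mathbb E[Z_j(U)]\le v_j(U)\,t_j,\qquad\text{where } v_j(U)=v+Vf_j(U)+\eta M_j.$$

*Proof.* By Lemma 6, only jobs anchored in $U$ matter. For $j=0$ there are no jobs. If $U$ is a single cell, then $f_j(U)=1$ and $\mathbb E[Z_j(U)]\le d^2M_jt_j\le Vt_j$.

Now let $|U|\ge2$ and assume the statement for $j-1$. Split $(0,t_j]$ into $K$ *slots* of length $h=t_{j-1}$. Call the jobs of band $j$ *big* and those of earlier bands *small*. The small jobs of one slot have makespan distributed as $Z_{j-1}(U)$. By Lemma 1,

$$\mathbb E[Z_j(U)\mid\text{big jobs}]\le v_{j-1}(U)\,t_j+(\text{total size of the big jobs}). \tag{7}$$

*Step 1: a single big job.* Call a big job of size $b$ *good* if it is the only big job anchored in $U$ during $(0,t_j]$ and its clock value is at most $t_j-3b/\epsilon$. We improve (7) when there is a good job, anchored in a cell $z$.

Let $U^z$ be as in Lemma 3 with $s=4d^2M_{j-1}/\epsilon$. Put

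$$\delta_z=f_{j-1}(U^z)-f_{j-1}(U)\ge0,\qquad v'=v_{j-1}(U^z)=v_{j-1}(U)+V\delta_z.$$

Let $\ell=h\lceil b/(\epsilon h)\rceil$. Since $b>Lh$, we have $b/\epsilon\le\ell\le2b/\epsilon$. The slot of the good job and the next $\ell/h$ slots form a *stretch*, which fits inside $(0,t_j]$.

Remove the small jobs from the first slot of the stretch. By Lemma 1, restoring them adds $O(h)$ to the expected makespan. The stretch now begins with the good job. By Lemma 6, this job leaves $W=0$ on $A(U^z)$, and it leaves $W\le b$ on $A(U)$. Apply Lemma 2 to the following $\ell/h$ slots, with $A=A(U)$ and $A'=A(U^z)$. Since $v'\ge u+\epsilon$, we have $v'\ell\ge b+u\ell$. The makespan is therefore at most $v'\ell+\sum_i\xi_i$, and the sum has $O(1)$ terms.

We claim that $\mathbb E[\xi_i]=O(\sqrt{\ell h})$ for every $i$. Small jobs have size at most $h$. For $i\ge1$, the process $I_i$ thus has mean rate at most $u$ and variance rate at most $uh$. Doob's inequality gives the claim.

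For $i=0$, let $\zeta_1,\zeta_2,\dots$ be the makespans of the successive slots in the system restricted to $A(U^z)$. They are i.i.d., and the induction hypothesis gives $\mathbb E[\zeta_1]\le v'h$. Each is at most the total size of the small jobs anchored on the board in that slot, so $\mathbb E[\zeta_1^2]=O(h^2)$. By Lemma 1,

$$\xi_0\le\mathbb E[\zeta_1]+\max_{m\le\ell/h}\Big|\sum_{i=1}^m(\zeta_i-\mathbb E[\zeta_1])\Big|,$$

and Doob's inequality again gives the claim.

As $h<b/L$, the stretch has expected makespan at most $v'\ell+O(bL^{-1/2})$. Each slot outside the stretch contributes at most $v_{j-1}(U)h$. Thus, when there is a good job,

$$\mathbb E[Z_j(U)\mid\text{big jobs}]\le v_{j-1}(U)\,t_j+b\Big(\frac{2V}{\epsilon}\delta_z+O(L^{-1/2})\Big). \tag{8}$$

*Step 2: averaging.* The big jobs anchored in a given cell have expected total size $d^2\mu_jt_j$. Given a big job at a specified clock value, the Poisson property and (6) show that a second one is anchored in $U$ with probability $O(1/L)$. The excluded final interval has length $3b/\epsilon=O(t_j/L)$. Hence the big jobs that are not good have expected total size $O(\mu_jt_j/L)$.

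Use (8) when there is a good job and (7) otherwise. With $p=2d^2\mu_j/\epsilon$, this gives

$$\frac{\mathbb E[Z_j(U)]}{t_j}\le v_{j-1}(U)+Vp\sum_{z\in U}\delta_z+O(\mu_jL^{-1/2}).$$

By (6), $p|U|\le1/2$ for large $L$. Lemma 3 then yields $p\sum_z\delta_z\le f_j(U)-f_{j-1}(U)$. The constant in the error term does not depend on $j$, $U$ or $\eta$. Taking $\eta$ to be that constant times $L^{-1/2}$ completes the induction. ∎

*Proof of Theorem 1.* Choose $L$ so that Lemma 7 holds and $\eta r+2rq^2d^2/L\le\epsilon$. Let $Z'(t)$ be the makespan of all jobs up to clock $t$ in the system restricted to $A(\square_q)$.

Cut the clock into intervals of length $t_J$ and apply Lemma 7 to each. Then insert the jobs outside bands $1,\dots,J$. Those anchored on the board bring size at mean rate at most $2rq^2d^2/L$. By Lemma 1, (5) and the strong law, almost surely

$$\limsup_{t\to\infty}\frac{Z'(t)}t\le v+\epsilon+\eta r+\frac{2rq^2d^2}{L}\le1+4\epsilon.$$

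By Lemma 6, the torus peels from $A(\square_q)$. Apply Lemma 2 with $b=0$ and $v'=1+4\epsilon$. The last display gives $\xi_0=o(\ell)$, and the strong law gives $\xi_i=o(\ell)$ for $i\ge1$. Hence $\limsup_{\ell\to\infty}\max_iW_i(\ell)/\ell\le1+4\epsilon$. The number of jobs up to clock $\ell$ is asymptotic to $n\ell$, so $\gamma\le(1+4\epsilon)/n$. Claim 1 finishes the proof. ∎

## V. Limits of Static Symmetric Policies

### A. Bounds on the Gain

Let $G=\lambda_{\max}/\lambda_g$ be the gain over the group-based benchmark. For identical tasks, Theorem 1 gives $G\ge r/(1+4\epsilon)$. We now show that, for large $r$, such a gain requires every ingredient of the example.

**Theorem 2.** For every static symmetric policy and every task-time distribution of Section II-B:

1. $G\le2\ln(2r)/\omega(X_{1:r})$.
2. $G\le1+\ln n$.
3. If the policy is uniform random, $G\le2+2\ln(2r)$.
4. If the tasks are independent, $G\le8\ln^2(2r)$. If they also have a log-concave tail, $G\le2e\ln(2r)$.

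*Proof. Part 1.* Fix $b>0$. Put $\theta=\ln(2r)/b$ and $\Phi=\sum_ie^{-\theta W_i}$. No job increases $\Phi$. After a job with $X_{1:r}\ge b$, every server of $S$ has $W_i$ at least $b$ above the previous minimum over $S$. Their contribution to $\Phi$ is then at most $re^{-\theta b}=1/2$ times its previous value.

By symmetry, each job therefore multiplies $\mathbb E[\Phi]$ by at most $1-\frac r{2n}\Pr(X_{1:r}\ge b)$. After $m$ jobs, $\Phi\ge ne^{-\theta Z^{(m)}}$. Jensen's inequality gives

$$\gamma\ge\frac{r\,b\Pr(X_{1:r}\ge b)}{2n\ln(2r)}.$$

Take the supremum over $b$.

*Parts 2 and 3.* Let $\Lambda_w=\{i:W_i\le w\}$ and $n_w=|\Lambda_w|$. Suppose that an integer $1\le a\le n$ and a number $\beta>0$ satisfy

$$\Pr(i\in S,\ S\cap P=\emptyset)\ge\beta r/n\quad\text{whenever } |P|<a \text{ and } i\notin P.$$

Every symmetric policy allows $a=\beta=1$. By a union bound, the uniform policy allows $a=\lceil n/(2r)\rceil$ and $\beta=1/2$. Define

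$$\psi(m)=\sum_{j=1}^m\frac1{\max(j,a)},\qquad \Psi=\int_0^\infty\big(\psi(n)-\psi(n_w)\big)\,dw.$$

Then $\Psi\le\psi(n)\max_iW_i$ and $\psi(n)\le1+\ln(n/a)$.

Condition on the state and on $X_{1:r}=b$ for the next job. If $S$ misses $\Lambda_{w-b}$, then $D>w$, and every server of $S\cap\Lambda_w$ leaves $\Lambda_w$. Each departure lowers $\psi(n_w)$ by at least $1/\max(n_w,a)$. When $n_{w-b}<a$, the expected decrease of $\psi(n_w)$ is thus at least

$$\frac{\beta r}{n}\cdot\frac{n_w-n_{w-b}}{\max(n_w,a)}\ge\frac{\beta r}n\big(\phi(w)-\phi(w-b)\big),\qquad \phi(w)=\min(n_w/a,1).$$

When $n_{w-b}\ge a$, the right side is zero, so it remains a lower bound on the decrease. The function $\phi$ is zero for $w<0$ and one for large $w$. Hence $\phi(w)-\phi(w-b)$ integrates to $b$.

Each job therefore adds at least $\beta r\mathbb E[X_{1:r}]/n$ to $\mathbb E[\Psi]$. It follows that $G\le(1+\ln(n/a))/\beta$, which gives both bounds.

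*Part 4.* If $X$ has a log-concave tail, so does $X_{1:r}$. Then $\omega(X_{1:r})\ge1/e$ and part 1 applies.

For general independent tasks, let $\bar F$ be the tail of $X$, and put $\omega=\omega(X_{1:r})$ and $c=\omega\,\mathbb E[X_{1:r}]$. Then $\bar F(s)^r\le c/s$. Fix the start times of a job, the earliest being $0$, and let $\kappa(s)\ge1$ count those at most $s$. The job is unfinished at time $s$ with probability at least $\bar F(s)^{\kappa(s)}$, so

$$\mathbb E[C]\ge\int_0^\infty\kappa(s)\,\bar F(s)^{\kappa(s)}\,ds.$$

For $s\ge cr^2$, the integrand is at least $\frac r2\bar F(s)^r$. This is immediate if $\kappa(s)\ge r/2$. Otherwise the integrand is at least $\bar F(s)^{r/2}\ge r\bar F(s)^r$, because $\bar F(s)^r\le r^{-2}$. Also $\int_0^{cr^2}\bar F(s)^r\,ds\le c(1+2\ln r)$. Therefore

$$\mathbb E[C]\ge\frac r2\,\mathbb E[X_{1:r}]\big(1-\omega(1+2\ln r)\big).$$

If $\omega\le1/(2+4\ln r)$, this gives $G\le4$. Otherwise part 1 gives $G\le2\ln(2r)(2+4\ln r)\le8\ln^2(2r)$. ∎

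### B. Which Size Distributions Allow Cheap Replication

Together, the two theorems identify the property that matters for identical tasks.

**Corollary 2.** Let $\mathcal F$ be a family of size distributions with finite variance, and let the tasks be identical. Let $e_r$ be the supremum of $\lambda_{\max}\mathbb E[X]/n$ over all laws in $\mathcal F$, all $n$, and all static symmetric policies with $r$ tasks per job. Put $\omega_*=\inf_{\mathcal F}\omega$. If $\omega_*=0$, then $e_r=1$ for every $r$. If $\omega_*>0$, then $e_r\le2\ln(2r)/(r\omega_*)$, which tends to zero as $r\to\infty$.

*Proof.* Combine Theorem 1 with the bound $\lambda_{\max}\le n/\mathbb E[X]$, and use part 1 of Theorem 2. ∎

High variance alone is not enough. For example, the two-phase hyperexponential laws used in [1] can have any coefficient of variation above one. Yet one phase always carries half of the mean, so $\omega\ge1/(2e)$, and this family falls in the second case. The lognormal and truncated Pareto families fall in the first.

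## VI. Concluding Remarks

With independent tasks, a static symmetric choice of servers improves the group-based capacity of [1] by at most a polylogarithmic factor in $r$. With a shared job size spread over enough scales, local random forking on a large torus closes essentially the whole gap in (1).

The example is a statement about limits. Each use of (4) exponentiates the side of the board, so our $N_0$ and $1/\omega_0$ are towers of exponentials of height polynomial in $r/\epsilon$. For identical tasks, Theorem 2 shows only that $n\ge e^{r/(1+4\epsilon)-1}$ is necessary. We have not determined the true requirement, and we prove nothing about latency beyond its finiteness. It also remains open whether $\ln^2(2r)$ can be replaced by $O(\ln r)$ for all independent tasks.
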